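# The spherical model is not the indicator variogram of any smooth mixing random set in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical model is routinely fitted to indicator data, although no random set in $\mathbb R^3$ is known to have this variogram. We prove that no stationary random set with a $C^\infty$ boundary and a trivial tail $\sigma$-field has it, whatever the sill and the range. This covers strong mixing at any rate and extends to mixtures of such sets. No mixing assumption is needed when the boundary components are smooth compact convex surfaces with almost everywhere positive Gaussian curvature. The proof combines a Pompeiu-type theorem, which forces the boundary components to be convex, with a quadratic inequality, which then forces them to be equal spheres. The problem for arbitrary random sets, and the planar problem, are not settled here.

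## 1. Introduction

### 1.1. Random Sets and the Spherical Model

Let $X$ be a stationary random closed set in $\mathbb R^3$ with indicator $Z$. Its indicator variogram is $g(h)=\frac12\mathbb E\{[Z(x+h)-Z(x)]^2\}$. The most familiar model for $g$ is the spherical one [1]. Taking the range as the unit of length, it reads

$$g(h)=c\,\mathrm{Sph}(|h|),\qquad \mathrm{Sph}(r)=\begin{cases}\frac32r-\frac12r^3,& r\le 1,\\ 1,& r>1,\end{cases}\tag{1}$$

where $c>0$ is the sill. If $B$ is the ball of unit diameter centered at the origin, then

$$1-\mathrm{Sph}(|h|)=|B|^{-1}(1_B*1_B)(h).\tag{2}$$

On the line, (1) is an indicator variogram for $c\le\frac14$, because it is concave [2]. Its status in higher dimensions was examined by Emery [3] and left undecided by Dubrule [4]. Emery, Lantuéjoul, Mery and Maleki [5] recently characterized indicator variograms as mixtures of Gaussian median indicator variograms, and reported that the spherical case is unknown even in the plane.

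### 1.2. The Limits of the Usual Inequalities

Let $U$ be a random point with a positive density $f$ on $\mathbb R^3$. By (2), the field $x\mapsto 1_B(x-U)/f(U)$ has madogram $|B|\,\mathrm{Sph}$. The spherical model therefore satisfies the triangle, polygonal and hypermetric inequalities, including those of Matheron [6]. An obstruction has to come from elsewhere.

We find one in the spectrum. The spectral density of (1) is proportional to the square of

$$\widehat{1_B}(\xi)=\frac{4\pi}{k^3}\Big(\sin\frac k2-\frac k2\cos\frac k2\Big),\qquad k=|\xi|.\tag{3}$$

It vanishes on the spheres $|\xi|=k$ for $k\in\mathcal K$, where $\mathcal K$ is the set of positive roots of $\tan(k/2)=k/2$. These zeros severely restrict the ways in which a realization can be modified inside a bounded region.

### 1.3. Aims and Scope

Our aim is to rule out (1) in $\mathbb R^3$ under qualitative assumptions only: a smooth boundary, and asymptotic independence at large distances. We assume neither isotropy nor any bound on curvature, topology or mixing rate.

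Section 2 recalls related work, Section 3 states the results, and Section 4 applies them. Sections 5 and 6 discuss their limits. The analytic tools are listed in Appendix A, and the proofs are in Appendix B.

## 2. Review of Known Results

### 2.1. Realizability

Indicator variograms are characterized by the corner-positive inequalities [7, 8], and Matheron's smaller family is not sufficient [9]. Related criteria incorporate a finite perimeter [10] or a general set of values [11]. All these characterizations involve infinitely many conditions and, to our knowledge, none has decided the spherical model.

### 2.2. Variograms and Boundaries

The slope of $g$ at the origin determines the mean boundary area per unit volume [12]. Under (1), this area is finite and equals $6c$. Higher-order terms reflect the corners and the curvature of the boundary [13]. In small-angle scattering, persistent oscillations of the spectrum are known to signal parallel interfaces [14]. Proposition 2 below is a version of that principle.

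### 2.3. Spectral Zeros

Ghosh and Peres [15] used linear statistics with vanishing variance to show that the outside of a region can determine certain functionals of the inside. Lachièze-Rey [16] relates this rigidity to zeros of the spectral density. Proposition 1 uses their argument.

Domains whose Fourier transform vanishes on a sphere are the subject of the Pompeiu problem. For a domain with connected and sufficiently regular boundary, one such sphere forces the boundary to be analytic [17], and infinitely many force the domain to be a ball [18]. These results do not apply to the difference of two sets with many boundary components, whose contributions may cancel. Our treatment of that case uses analytic continuation of section areas, an idea familiar from Newton's problem on integrable ovals [19].

## 3. Main Results

**Definition 1.** A closed subset of $\mathbb R^3$ is *smooth* if it is a three-dimensional $C^\infty$ submanifold with boundary, possibly empty. An *oval* is a compact convex $C^\infty$ surface whose Gaussian curvature $K$ is positive almost everywhere.

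The boundary components of a smooth set form a locally finite family. They may be unbounded and may have any topology.

**Definition 2.** Let $\mathcal F_R$ be the $\sigma$-field generated by $X\cap\{|x|>R\}$. The set $X$ has a *trivial tail* if every event in $\bigcap_R\mathcal F_R$ has probability $0$ or $1$.

The tail is trivial if $X$ has a finite dependence range. More generally, it is trivial under strong mixing, that is, if

$$\sup_{A'\in\mathcal F_R}|P(A\cap A')-P(A)P(A')|\to0\qquad(R\to\infty)$$

for every event $A$ depending on a bounded region.

### 3.1. Non-realizability of the Spherical Model

**Theorem 1.** *Let $X$ be a stationary, almost surely smooth random closed set in $\mathbb R^3$. Suppose that $X$ has a trivial tail, or that its law is a mixture of stationary laws with trivial tails. Then its indicator variogram is not spherical, for any positive sill and range.*

For convex boundary components, the tail assumption can be dropped.

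**Theorem 2.** *Let $X$ be a stationary, almost surely smooth random closed set in $\mathbb R^3$, all of whose boundary components are ovals. Then its indicator variogram is not spherical, for any positive sill and range.*

### 3.2. Local Modifications

**Proposition 1.** *Let $X$ be stationary and almost surely smooth, with variogram (1). Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_R$. Almost surely, the compactly supported function $F=1_X-1_{X'}$ satisfies*

$$\widehat F(\xi)=0\quad\text{whenever }|\xi|\in\mathcal K.\tag{4}$$

The next result is deterministic.

**Theorem 3.** *Let $X$ and $X'$ be smooth sets that coincide outside a bounded region, and suppose that $F=1_X-1_{X'}$ satisfies (4). Then every component of $\partial X$ that is not a component of $\partial X'$ is a real-analytic oval.*

**Corollary 1.** *Let $X$ be stationary and almost surely smooth, with variogram (1). Let $X^*$ be the union of the boundary components that are not ovals. Then $X^*$ is nonempty with positive probability and, up to null sets, is measurable with respect to $\bigcap_R\mathcal F_R$.*

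### 3.3. Chains of Parallel Boundary Points

Suppose that all the components of $\partial X$ are ovals. For $x\in\partial X$, let $\nu(x)$ be the outward normal of the oval through $x$. Put $\varepsilon(x)=1$ if $X$ lies locally on the inner side of this oval, and $\varepsilon(x)=-1$ otherwise.

Two boundary points with positive curvature are *linked* if they have the same normal line and their distance is an integer. The equivalence classes are called *chains*. The chain of $x$ is recorded by the sequence

$$a_n(x)=\begin{cases}\varepsilon(x')K(x')^{-1/2}&\text{if }x'=x+n\nu(x)\text{ is linked to }x,\\0&\text{otherwise,}\end{cases}\qquad n\in\mathbb Z.$$

A finitely supported real sequence $(a_n)$ is *admissible*, with radii $R_1,R_2>0$, if $a_0\neq0$ and

$$a_n\ne0\implies a_n^2=(n+R_1)(n+R_2).\tag{5}$$

**Proposition 2.** *Let $X$ be as in Theorem 2, and suppose that its variogram is (1). Almost surely, for almost every $x\in\partial X$, the sequence $(a_n(x))$ is admissible, its radii being the principal radii of curvature at $x$. In each chain, select a point of largest curvature, breaking ties lexicographically. Let $\mu$ be the intensity measure, per unit volume, of the sequences of the selected points under $K\,d\sigma$, where $\sigma$ denotes area. Then, for almost every $\theta$,*

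$$\int\Big|\sum_na_ne^{in\theta}\Big|^2\mu(da)=3c\,|1+e^{i\theta}|^2.\tag{6}$$

**Proposition 3.** *Let $(a_n)$ be admissible, and suppose that $a_n=b_{n-1}+b_n$ for a finitely supported real sequence $(b_n)$. Then*

$$\sum_nb_{n-1}b_n\le0.$$

*Equality implies that $(a_n)$ has support $\{-1,0\}$ and that $R_1+R_2=1$.*

Identity (6) forces equality in Proposition 3 for almost every chain. This is how Theorem 2 is proved.

## 4. Examples

**Example 1 (Convex grains).** Consider a stationary, locally finite union of disjoint ellipsoids, or of other disjoint grains bounded by ovals. By Theorem 2, its variogram is not spherical. The positions, sizes and orientations of the grains may depend on one another in any way.

**Example 2 (Gaussian mixtures).** The characterization in [5] writes every indicator variogram as a mixture of functions $\frac1{2\pi}\arccos\rho_\omega$, where the $\rho_\omega$ are correlation functions. Suppose that each $\rho_\omega$ is stationary, $C^\infty$ and compactly supported. The corresponding Gaussian excursion sets are then almost surely smooth and have finite dependence ranges. By Theorem 1, no such mixture equals (1) in $\mathbb R^3$. Randomizing the threshold does not help.

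**Example 3 (Sets with creases).** Say that $X$ has a crease if, near some point, a diffeomorphism maps it onto a dihedral wedge with opening different from $\pi$. Creases are excluded by a classical local argument (compare [13]). Under (1), for $|h|\le\frac12$,

$$P\{Z(x-h)=Z(x+h)\ne Z(x)\}=2g(h)-g(2h)=3c|h|^3.$$

Near a crease, the points $x$ with this property fill a volume of order at least $|h|^2$, for an open set of directions of $h$. By Fatou's lemma, creases have probability zero.

## 5. Discussion

### 5.1. Exact and Approximate Realizability

The obstruction concerns exact equality. Take a Poisson process of small intensity, delete every point that has a neighbor within distance $1$, and center a copy of $B$ at each remaining point. This set is smooth and has a finite dependence range. If $c$ is its volume fraction, its variogram is

$$c\,\mathrm{Sph}(|h|)-P\{0\text{ and }h\text{ lie in different balls}\}=c\,\mathrm{Sph}(|h|)+O(c^2).$$

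The proof of Theorem 1 shows that, within its class, an exact realization would also have to consist of disjoint balls of unit diameter, up to complementation. The correction term can then never vanish identically.

### 5.2. The Role of the Assumptions

We do not exclude every random set. Boundaries that are neither $C^\infty$ nor creased fall outside our results. Smooth sets with nontrivial tails are constrained, but not excluded, by Corollary 1: part of their boundary would have to be determined by observations made arbitrarily far away.

The argument is specific to $\mathbb R^3$. In the plane, the spectral density of (1) has no zeros, and our method does not answer the question raised in [5].

## 6. Conclusions

In three dimensions, a spherical indicator variogram is incompatible with the combination of stationarity, a smooth boundary and mixing. The incompatibility holds at every volume fraction. For random sets of this kind, the spherical model can only be an approximation.

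## Appendix A. Background

We write $\mathrm{WF}$ and $\mathrm{WF}_A$ for the $C^\infty$ and analytic wave front sets. Facts A1 and A2 follow from [20, Chapter 8].

**A1. Wave front sets.** Both sets are closed, and $\mathrm{WF}\subset\mathrm{WF}_A$. For the indicator of one side of a smooth surface, $\mathrm{WF}$ consists of the normal covectors. The same holds for $\mathrm{WF}_A$ if the surface is analytic. A nonzero polynomial in $\partial_t$ changes neither set at covectors with a nonzero $dt$ component. If $G(u,z)$ has bounded support in $z$, and $\mathrm{WF}_A(G)$ contains no covector over $\{u=0\}$ with zero $dz$ component, then $\int G\,dz$ is analytic near $u=0$.

**A2. Spherical means.** Let $v(y,t)$ be $t$ times the mean of $F$ over the sphere with center $y$ and radius $|t|$. It solves the wave equation with initial data $(0,F)$. For a unit vector $\xi$,

$$(y,t;\xi,-1)\in\mathrm{WF}(v)\iff(y-t\xi;\xi)\in\mathrm{WF}(F),$$

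and likewise for $\mathrm{WF}_A$.

**A3. Fiber integrals.** Let $\varphi$ and $a$ be analytic functions on an analytic surface, depending analytically on a parameter $y$. The integral $\int\delta(t-\varphi)\,a\,d\sigma$ is analytic in $(y,t)$ as long as the level curves are compact and regular, and end transversally on analytic curves if they end at all.

Over a small disk around a nondegenerate critical point with critical value $\tau(y)$, the integral equals, up to an analytic function,

$$A(y,t)\,1_{t>\tau(y)}\quad\text{at an extremum},\qquad A(y,t)\log|t-\tau(y)|\quad\text{at a saddle},$$

with $A$ analytic. This follows from the analytic Morse lemma by expanding $a$ in a power series.

We call linear combinations of $t$-derivatives of these expressions *step terms* and *logarithmic terms*, respectively. Consider a step term and a logarithmic term with the same $\tau$. If their sum is $C^\infty$ near one point of $\{t=\tau(y)\}$, all its singular coefficients vanish there, hence identically. So either both terms are analytic, or their sum is singular along the whole hypersurface.

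**A4. Smooth solutions of analytic equations.** A $C^\infty$ surface germ contained in the zero set of a nonzero analytic function of three variables is analytic [21, Chapter VI, Proposition 3.11].

**A5. Convexity.** A compact connected smooth surface in $\mathbb R^3$ with $K\ge0$ is convex [22].

**A6. Surface measures.** If $\Sigma$ is a compact smooth surface, then $\int_{|\xi|<\lambda}|\widehat{\psi\,d\sigma}|^2d\xi\le C_\Sigma\,\lambda\,\|\psi\|^2_{L^2(\Sigma)}$ [20, Theorem 7.1.26].

## Appendix B. Proofs

**Proof of Proposition 1.** Fix $k\in\mathcal K$ and $y\in\mathbb R^3$, and put $u(x)=\sin(k|x-y|)/|x-y|$. This is a superposition of plane waves with wave number $k$, so $1_B*u=0$. Let $\chi\in C_c^\infty$ equal $1$ near the origin, and put $u_L(x)=u(x)\chi(x/L)$. Then

$$(1_B*u_L)(x)=\int_Bu(x-z)\Big[\chi\Big(\frac{x-z}L\Big)-\chi\Big(\frac xL\Big)\Big]dz.$$

This function vanishes unless $|x|$ is of order $L$, where it is $O(L^{-2})$. Hence $\|1_B*u_L\|_2^2=O(1/L)$. Also $\int u_L\to0$, since $\widehat\chi$ decays rapidly. With $p=\mathbb EZ(0)$, formula (2) gives

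$$\mathbb E\Big(\int Zu_L\Big)^2=(p-c)\Big(\int u_L\Big)^2+\frac c{|B|}\|1_B*u_L\|_2^2\to0.$$

The same holds for $X'$. Since $\int Fu=\int Fu_L$ for large $L$, we get $\int Fu=0$ almost surely. This holds simultaneously for all $k\in\mathcal K$ and all rational $y$, hence for all $y$ by continuity. That statement is equivalent to (4). ∎

Three lemmas prepare the proof of Theorem 3. For integers $|n|\le m$, put

$$D_n=(-1)^n\,\partial_t^3\,(\partial_t-2)^{m+n}(\partial_t+2)^{m-n}.$$

**Lemma 1.** *Let $G$ be a bounded function supported in $[-T,T]$, with $\widehat G(\pm k)=0$ for all $k\in\mathcal K$. Then, as distributions on $\{|t|<m-T\}$,*

$$\sum_{|n|\le m}D_nG(t+n)=0.\tag{7}$$

**Proof.** Let $A(t)=(\frac14-t^2)_+$. Its Fourier transform is the right-hand side of (3) divided by $\pi$. This is a multiple of $k^{-3/2}J_{3/2}(k/2)$, so its complex zeros are simple and are exactly the points $\pm k$ with $k\in\mathcal K$. Therefore $\widehat G/\widehat A$ is entire.

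Outside the unit disks centered at these zeros, $1/\widehat A$ is polynomially bounded. By the maximum principle and the Paley–Wiener–Schwartz theorem, $G=A*U$ for a distribution $U$ supported in $[-T,T]$. Differentiating $A$ three times gives

$$G'''(t)=(\partial_t-2)U(t+\tfrac12)+(\partial_t+2)U(t-\tfrac12).$$

The sum in (7) thus telescopes to terms involving $U(t\pm(m+\frac12))$, and these vanish. ∎

**Lemma 2.** *Under the assumptions of Theorem 3, one has $F=\sum_i\varepsilon_i1_{\Omega_i}$ almost everywhere. The sum is finite, the $\varepsilon_i$ are nonzero integers, and the bounded domains $\Omega_i$ have distinct, connected, analytic boundaries $\Sigma_i$. Every component of $\partial X$ that is not a component of $\partial X'$ is one of the $\Sigma_i$.*

**Proof.** Call a point *regular* if, near it, either $F$ is almost everywhere constant, or each of $\partial X$ and $\partial X'$ is empty or analytic. The non-regular points form a compact set. Suppose that this set is nonempty.

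*Step 1: an extreme point.* Let $x_0$ be a non-regular point farthest from the origin, the origin being chosen so that $x_0\ne0$. If $\xi$ is a unit vector with $|\xi\cdot x_0|<\frac12$, then $|x_0-n\xi|>|x_0|$ for every integer $n\ne0$. All these points $x_0-n\xi$ are therefore regular.

Choose a unit vector $e$ so close to $x_0/|x_0|$ that every unit vector $\xi\perp e$ has this property. We also require that $e$ be tangent at $x_0$ to neither $\partial X$ nor $\partial X'$. Then

$$(x_0;\xi)\notin\mathrm{WF}(F)\qquad\text{for all }\xi\perp e.\tag{8}$$

*Step 2: (8) also holds for $\mathrm{WF}_A$.* Fix a unit vector $\xi\perp e$. Consider the points $x_0-n\xi$, $n\ne0$, near which $F$ is not constant. Finitely many analytic pieces of $\partial X$ and $\partial X'$ pass through them. Put $y_0=x_0+t_0\xi$, with $t_0$ so large that $y_0$ lies beyond the support of $F$ and is not a focal point of any of these pieces that is orthogonal to $\xi$. Let $\zeta=(y_0,t_0;\xi,-1)$, and let $v$ be as in A2.

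The Fourier transform of $v(y,\cdot)$ at $k$ is a multiple of $\int F(x)\sin(k|x-y|)|x-y|^{-1}dx$. By (4), Lemma 1 applies. For large $m$ we obtain, near $(y_0,t_0)$,

$$D_0v(y,t)=-\sum_{0<|n|\le m}D_nv(y,t+n).\tag{9}$$

For $t>0$,

$$\partial_t\frac{v(y,t)}t=\frac1{4\pi t^2}\int\delta(t-|x-y|)\,\frac{x-y}{|x-y|}\cdot\nabla F(dx).$$

Hence, up to distributions that are microlocally analytic at $\zeta$, the $n$th term of (9) comes from small disks on the analytic pieces orthogonal to $\xi$ at $x_0-n\xi$. On each disk, the distance to $y_0$ has a nondegenerate critical point.

The two expressions in A3 keep their form, up to analytic functions, under integration in $t$ and multiplication by $t$. So $D_0v$ equals, up to a distribution microlocally analytic at $\zeta$, a finite real sum $E$ of step terms and logarithmic terms. Their critical values satisfy $\tau(y_0)=t_0$ and $\nabla\tau(y_0)=\xi$.

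Group these terms according to the germ $\tau$. Suppose that one group is not analytic. By A3, it is singular along the whole hypersurface $\{t=\tau(y)\}$. The other groups are smooth near a dense subset of this hypersurface. Since $E$ is real, $\mathrm{WF}(E)$ contains both conormal directions there. By closedness, $\zeta\in\mathrm{WF}(E)$. This contradicts (8) and A2.

Thus $E$ is analytic. By A1 and A2, $(x_0;\xi)\notin\mathrm{WF}_A(F)$.

*Step 3: $x_0$ is regular.* Use orthogonal coordinates $(u,z)$ centered at $x_0$, with $z$ along $e$. For small $\delta$, the segment $\{u=0,\ |z|\le\delta\}$ meets the two boundaries only at $x_0$. By Step 2 and A1, the moments

$$\int_{-\delta}^\delta F(u,z)\,dz\qquad\text{and}\qquad\int_{-\delta}^\delta zF(u,z)\,dz$$

are analytic near $u=0$. The cutoffs at $\pm\delta$ contribute only covectors parallel to $dz$.

If only one boundary passes through $x_0$, it is a graph $z=f(u)$, and the first moment shows that $f$ is analytic. Otherwise there are two smooth graphs $f$ and $\tilde f$, and

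$$g_1=f+\eta\tilde f,\qquad g_2=f^2+\eta\tilde f^2$$

are analytic for some sign $\eta$.

- If $\eta=1$, then $2f^2-2g_1f+g_1^2-g_2=0$.
- If $\eta=-1$ and $g_1\not\equiv0$, then $2g_1f-g_1^2-g_2=0$.
- If $\eta=-1$ and $g_1\equiv0$, then $F$ is constant near $x_0$.

In the first two cases, $f$ is analytic by A4, and so is $\tilde f$. In every case $x_0$ is regular, a contradiction. Hence all points are regular.

*Step 4: conclusion.* Let $\Sigma$ be a component of $\partial X$. The set of points of $\Sigma$ near which $\partial X=\partial X'$ is open. It is also closed, by regularity and the identity theorem. So either $\Sigma$ is a component of $\partial X'$, or this set is empty. In the second case, $F$ is not locally constant at any point of $\Sigma$, so $\Sigma$ is compact and analytic. The same argument applies to $\partial X'$.

A common component either cancels in $\nabla F$ or carries a jump of $\pm2$. In the latter case it is again compact and analytic. By local finiteness, $\nabla F=\sum_i\varepsilon_i\nabla1_{\Omega_i}$ with finitely many terms. Since $F$ has compact support, the lemma follows. ∎

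Let $\Sigma=\partial\Omega$ be a compact connected smooth surface with outward normal $\nu$. For a unit vector $\omega$, a critical point of the height $f(x)=\omega\cdot x$ on $\Sigma$ is called *positive* if $\nu=\omega$ there, and *negative* if $\nu=-\omega$.

**Lemma 3.** *Suppose that $f$ is a Morse function with distinct critical values and has a negative saddle. Then there are a negative saddle $p$ and a union $\mathcal D$ of components of $\{f>f(p)\}\subset\Sigma$ such that $p\in\overline{\mathcal D}$ and $\mathcal D$ contains no negative critical point.*

**Proof.** Let $E_t=\{x:\omega\cdot x>t\}\setminus\Omega$. Let $V_t$ be its unbounded component, and put $\mathcal D_t=V_t\cap\Sigma$. This is a union of components of $\{f>t\}$. It grows from $\emptyset$ to $\Sigma$ as $t$ decreases. Let $t_*$ be the infimum of the levels $t$ for which $\mathcal D_t$ contains no negative critical point. Then $\mathcal D=\mathcal D_{t_*}=\bigcup_{t>t_*}\mathcal D_t$ contains none.

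By Morse theory for manifolds with boundary, the homotopy type of $E_t$ changes only at negative critical points. At such a point, a cell of dimension $0$, $1$ or $2$ is attached, according as the point is a maximum, a saddle or a minimum. The set $\mathcal D_t$ can acquire a negative critical point only when the boundary of this cell meets $V_t$. Hence $t_*=f(p)$, where $p\in\overline{\mathcal D}$ is a negative saddle or a negative minimum.

Suppose that $p$ is a minimum. For $t$ slightly above $t_*$, the small level circle $\Gamma$ around $p$ is a boundary curve of a component $\mathcal D'$ of $\mathcal D_t$. This component cuts a compact connected region $W$ out of the half-space $\{\omega\cdot x\ge t\}$. The normal $\nu$ points out of $W$, because $V_t$ is unbounded.

On $\overline{\mathcal D'}$ we have $\omega\cdot\nu>-1$, so $-(\omega+\nu)$ points strictly downward and into $W$. Extend it to a strictly downward vector field on $W$. Its flow retracts $W$ onto the base $W\cap\{\omega\cdot x=t\}$, which is therefore connected.

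The small disk bounded by $\Gamma$ is a component of this base, so it is the whole base. Thus $\Sigma$ consists of $\mathcal D'$ and a small cap around $p$. Then $\Sigma$ has no negative saddle, a contradiction. ∎

**Proof of Theorem 3.** Use the representation in Lemma 2. By A5, it suffices to show that no $\Sigma_i$ has a point with $K<0$. Indeed, $K$ is analytic and not identically zero, so it is then positive almost everywhere. Suppose that $\Sigma=\Sigma_1$ has such a point. Let $\nu$ be its outward normal, let $\kappa_1,\kappa_2$ be the eigenvalues of $d\nu$, and put $P_n(x)=x+n\nu(x)$.

*Step 1: parallel surfaces.* Let $S$ be the finite set of integers $n$ such that $P_n$ is a diffeomorphism of $\Sigma$ onto some $\Sigma_j$. For $n\in S$, the eigenvalues $1+n\kappa_1$ and $1+n\kappa_2$ of $dP_n$ never vanish. The number of negative ones is therefore constant on $\Sigma$. It cannot be $2$, since $\kappa_1\kappa_2<0$ somewhere.

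Let $S_0$ be the set of $n\in S$ for which this number is $0$. It contains $0$. The map $P_n$ preserves the sign of $K$ for $n\in S_0$, and reverses it for $n\in S\setminus S_0$.

We claim that, for negative $n\in S_0$, the vector $\nu(x)$ is the outward normal of $P_n\Sigma$ at $P_n(x)$. The map $(x,s)\mapsto x+s\nu(x)$ immerses $\Sigma\times[n,0]$ in $\mathbb R^3$. If the claim failed, both ends of this collar would lie on the inner sides of their image surfaces. Glue to each end the exterior of its image surface in $\mathbb S^3=\mathbb R^3\cup\{\infty\}$. This gives a connected covering of $\mathbb S^3$ in which $\infty$ has two preimages, which is impossible.

We may therefore replace $\Sigma$ by $P_{\min S_0}\Sigma$ and assume that $\min S_0=0$.

*Step 2: a generic direction.* For almost every $\omega$, the height $\omega\cdot x$ is a Morse function on each $\Sigma_i$. Its critical points and critical values are locally analytic functions of $\omega$. We discard a further null set of directions, so that whenever two critical values differ by an integer $n$, they do so identically for nearby directions. Differentiating this identity in $\omega$ shows that the two critical points satisfy $x'=x+n\omega$.

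Suppose that $x\in\Sigma$ is positive and $x'\in\Sigma_j$. Then $P_n$ maps an open part of $\Sigma$ into $\Sigma_j$, with parallel normals. By analyticity, it does so on all of $\Sigma$. Moving back along the normal of $\Sigma_j$ gives a smooth left inverse, so $P_n$ is a diffeomorphism onto $\Sigma_j$, that is, $n\in S$.

Consequently, if $x\in\Sigma$ is a positive critical point at level $t_0$, the critical points at levels in $t_0+\mathbb Z$ are exactly the points $P_n(x)$ with $n\in S$. The case $n=0$ of the identity $x'=x+n\omega$ also shows that the critical values on $\Sigma$ are distinct.

The Gauss image of $\{K<0\}$ is open. So we can choose such an $\omega$ for which $\Sigma$ has a negative saddle.

*Step 3: cancellation at positive critical points.* Let $G(t)$ be the integral of $F$ over the plane $\omega\cdot x=t$. Since $\widehat G(k)=\widehat F(k\omega)$, Lemma 1 applies. For $m$ large, $\sum_nD_nG'(t+n)=0$ on an interval containing all the critical values. Moreover,

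$$G'(t)=-\sum_i\varepsilon_i\int_{\Sigma_i}\delta(t-\omega\cdot x)\,(\omega\cdot\nu_i)\,d\sigma,$$

where $\nu_i$ is the outward normal of $\Sigma_i$. For $n\in S$ and $\Delta\subset\Sigma$, put

$$f_n=\omega\cdot P_n-n=f-n(1-\omega\cdot\nu),\qquad I_n^\Delta(t)=\int_\Delta\delta(t-f_n)\,(\omega\cdot\nu)\,|\det dP_n|\,d\sigma.$$

The contribution of $P_n(\Delta)$ to $G'(t+n)$ is $\eta_nI_n^\Delta(t)$, where $\eta_n$ is a nonzero integer independent of $\Delta$.

Let $\Delta$ be a small disk around a positive critical point at level $t_0$. By Step 2, $\sum_{n\in S}\eta_nD_nI_n^\Delta$ is analytic near $t_0$. By Step 1, one of the sets $S_0$ and $S\setminus S_0$ contributes only step terms, and the other only logarithmic terms. By A3,

$$\sum_{n\in S_0}\eta_nD_nI_n^\Delta\quad\text{is analytic near }t_0.\tag{10}$$

*Step 4: a singularity that cannot cancel.* Take $p$ and $\mathcal D$ from Lemma 3, and put $t_*=f(p)$. For $n\in S_0$ we have $f_n\le f$, so the level sets $\mathcal D\cap\{f_n=t\}$ are compact for $t>t_*$. The critical points of $f_n$ are those of $f$. In $\mathcal D$ they are all positive, and $f_n=f$ at each of them. By (10),

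$$\Phi=\sum_{n\in S_0}\eta_nD_nI_n^{\mathcal D}$$

is analytic on $(t_*,\infty)$. It vanishes for large $t$, hence on the whole interval.

On the boundary of $\mathcal D$ we have $f=t_*$ and $\nu\neq\omega$. So $f_n<t_*$ there when $n\ge1$, and $I_n^{\mathcal D}$ is analytic across $t_*$. Since $\Phi=0$, the function $I_0^{\mathcal D}$ satisfies, just above $t_*$, a linear differential equation with constant coefficients whose right-hand side is analytic across $t_*$. It therefore stays bounded as $t\downarrow t_*$.

On the other hand,

$$I_0^{\mathcal D}(t)=\int_{\mathcal D\cap\{f=t\}}\frac{\omega\cdot\nu}{|\nabla_\Sigma f|}\,d\ell.$$

The set $\mathcal D$ contains an ascending sector of the saddle $p$, where $\omega\cdot\nu$ is close to $-1$. So the integral tends to $-\infty$ logarithmically as $t\downarrow t_*$. This is a contradiction. ∎

**Proof of Proposition 2.**

*Step 1: geometry of chains.* On the part $\{K>0\}$ of an oval, the Gauss map is injective and carries $K\,d\sigma$ to $d\omega$. Take two smooth local branches $x(\omega)$ and $x'(\omega)$ of points with normals $\omega$ and $\pm\omega$, on the same oval or on different ones.

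At almost every point of the level set $\{\omega\cdot(x'-x)=n\}$, the first and second derivatives of the function $\omega\cdot(x'-x)$ vanish. The first condition gives $x'=x+n\omega$, so the points are linked. The second gives $dx'=dx+n\,d\omega$, and taking determinants yields (5).

Linking preserves the Gauss image up to sign, so it preserves $K\,d\sigma$. We may therefore discard every chain that contains an exceptional point. By (5), each remaining chain has one or two points of largest curvature, so $\mu$ is well defined.

Transport each point to the selected point of its chain. With $Q=[0,1]^3$, stationarity gives

$$\Gamma_j:=\mathbb E\int_{\partial X\cap Q}a_0\,\frac{a_j+a_{-j}}2\,K\,d\sigma=\int\sum_na_na_{n+j}\,\mu(da).\tag{11}$$

For $j=0$, this is the mean boundary area per unit volume, which is finite (Section 2.2). By (5), almost every chain is therefore finite. For the other values of $j$, (11) converges absolutely by the Cauchy–Schwarz inequality.

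*Step 2: two ovals.* Let $\phi\in C_c^\infty$ be real, radial and nonzero, with $\int\phi=0$. Put $\phi_\lambda(x)=\lambda^3\phi(\lambda x)$, write $|\widehat\phi(\xi)|^2=\chi(|\xi|)$, and normalize so that $\int_0^\infty\chi(t)t^{-2}dt=\pi$. Let $\phi_{\lambda,j}$ have Fourier transform $\cos(j|\xi|)\widehat{\phi_\lambda}(\xi)$. By finite speed of propagation, it is supported in a ball of radius $j+O(1/\lambda)$.

We claim that, for bodies $\Omega$ and $\Omega'$ bounded by ovals,

$$\lim_{\lambda\to\infty}\lambda\int(\phi_\lambda*1_\Omega)(\phi_{\lambda,j}*1_{\Omega'})=\frac12\sum_\pm\int_{L_\pm}\big[K(x)\,K(x\pm j\nu(x))\big]^{-1/2}K(x)\,d\sigma,\tag{12}$$

where $L_\pm$ is the set of $x\in\partial\Omega$ such that $x\pm j\nu(x)$ is a point of $\partial\Omega'$ linked to $x$.

The divergence theorem gives

$$\widehat{1_\Omega}(k\omega)=\frac ik\int_{\partial\Omega}e^{-ik\omega\cdot x}(\omega\cdot\nu)\,d\sigma.$$

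Insert a smooth weight $\psi$ with compact support in $\{K>0\}$. By stationary phase, the weighted expression equals, uniformly in $\omega$,

$$-\frac{2\pi}{k^2}\sum_{x:\,\nu(x)=\pm\omega}\psi(x)K(x)^{-1/2}e^{-ik\omega\cdot x}+O(k^{-3}).$$

Do the same for $\Omega'$, apply Plancherel's formula in polar coordinates, and substitute $k=\lambda t$. By the Riemann–Lebesgue lemma, only the pairs with $\omega\cdot(x'-x)=\pm j$ contribute in the limit. By Step 1, almost all these pairs are linked. This proves the weighted form of (12).

Both sides are continuous in the weights for the $L^2$ norm. For the left side this holds uniformly in $\lambda$ by A6, and for the right side it follows from the Cauchy–Schwarz inequality. Since $K>0$ almost everywhere, we can let the weights tend to $1$. This proves (12).

*Step 3: the random set.* Put

$$\Lambda_{\lambda,j}(Z)=\lambda\,\mathbb E\{(\phi_\lambda*Z)(0)\,(\phi_{\lambda,j}*Z)(0)\}.$$

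Write $\nabla Z=\sum_i\varepsilon_i\nabla1_{\Omega_i}$, where the $\partial\Omega_i$ are the boundary components. Call $\Omega_i$ *good* if its diameter is at most $M$ and at most $M$ boundary components come within distance $2$ of it. Each $\Omega_i$ is good for $M$ large. At most $M$ good bodies meet any ball of radius $1$, as one sees by considering the one with the largest diameter.

Let $Z_M=\sum_{\text{good}}\varepsilon_i1_{\Omega_i}$. This field is stationary and bounded by $M$. By Campbell's formula, $\Lambda_{\lambda,j}(Z_M)$ is the expectation of a signed sum of the integrals in (12), over the pairs of good bodies whose first centroid lies in $Q$. The number of nonzero terms is bounded. The terms are uniformly bounded too, because $\lambda\|\phi_\lambda*1_\Omega\|_2^2\le C\sigma(\partial\Omega)$. By dominated convergence,

$$\lim_{M\to\infty}\lim_{\lambda\to\infty}\Lambda_{\lambda,j}(Z_M)=\Gamma_j.$$

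Now put $Y=Z-Z_M$. Let $s_M$ be the mean area per unit volume of the remaining components, so that $s_M\to0$. Their crossings with a fixed line form a simple stationary point process of intensity at most $s_M$. The number $N_r$ of crossings on a segment of length $r$ thus satisfies $P(N_r\ge2)=o(r)$ [23, Section 3.3].

The increment of $Y$ along this segment is at most $\min(N_r,2M+1)$ in absolute value. Its second moment is therefore at most $s_Mr+o(r)$, and always at most $(2M+1)s_Mr$. Since $\int\phi=0$, dominated convergence gives

$$\limsup_{\lambda\to\infty}\lambda\,\mathbb E\{(\phi_\lambda*Y)(0)^2\}\le Cs_M,$$

with $C$ independent of $M$. The multiplier $\cos(j|\xi|)$ does not increase the mean square of a stationary field. The Cauchy–Schwarz inequality now shows that $\Lambda_{\lambda,j}(Z)\to\Gamma_j$.

*Step 4: the spherical model.* By (2), $\Lambda_{\lambda,j}(Z)$ equals $c/|B|$ times the expression under the limit in (12), with $\Omega=\Omega'=B$. The sphere $\partial B$ has area $\pi$, and $|B|=\pi/6$. Hence

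$$\Gamma_0=6c,\qquad\Gamma_1=3c,\qquad\Gamma_j=0\quad(j\ge2).$$

By (11), the two sides of (6) are integrable functions of $\theta$ with the same Fourier coefficients. ∎

Proposition 3 rests on the following inequality.

**Lemma 4.** *Let $0<\alpha_0<\alpha_1<\cdots$ have nonincreasing differences $d_n=\alpha_{n+1}-\alpha_n$. Let $(u_n)_{n\ge-1}$ be real and eventually zero, with $u_{n-1}-u_n\in\{0,\pm\alpha_n\}$ for $n\ge0$. Then*

$$T=\sum_{n\ge0}u_{n-1}u_n\ge0,$$

*with equality only if $u_n=0$ for all $n\ge0$.*

**Proof.** For $n\ge-1$, put $N_n=\sum_{j>n}(u_{j-1}-u_j)/\alpha_j$. These are integers with $|N_{n-1}-N_n|\le1$, so $N_{n-1}N_n\ge0$. For $n\ge0$, put

$$e_n=u_n-\alpha_nN_n=u_{n-1}-\alpha_nN_{n-1}.$$

Then $e_n-e_{n+1}=d_nN_n$, and

$$u_{n-1}u_n=\alpha_n^2N_{n-1}N_n+\alpha_ne_n(N_{n-1}+N_n)+e_n^2.$$

Sum over $n\ge0$, using the identities

$$N_n(\alpha_ne_n+\alpha_{n+1}e_{n+1})=\frac{\alpha_n}{d_n}(e_n^2-e_{n+1}^2)+e_ne_{n+1}-e_{n+1}^2$$

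and

$$\frac{\alpha_n}{d_n}-\frac{\alpha_{n-1}}{d_{n-1}}=1+\alpha_n\Big(\frac1{d_n}-\frac1{d_{n-1}}\Big).$$

Drop the terms $\alpha_n^2N_{n-1}N_n$ with $n\ge1$, and bound $\alpha_n$ below by $\alpha_0$ in the last identity. This gives

$$T\ge\Big[\alpha_0^2N_{-1}N_0+\alpha_0e_0N_{-1}+\tfrac12e_0^2\Big]+\alpha_0H+\tfrac12\sum_{n\ge1}(e_{n-1}+e_n)^2,\tag{13}$$

where

$$H=\frac{e_0^2}{d_0}+\sum_{n\ge1}\Big(\frac1{d_n}-\frac1{d_{n-1}}\Big)e_n^2=\sum_{n\ge0}N_n(e_n+e_{n+1}).$$

Let $M_n=N_0+\dots+N_n$, and let $M_\infty$ and $d_\infty$ be the limits of $M_n$ and $d_n$. Since $e_n=\sum_{j\ge n}d_jN_j$, summation by parts gives

$$H=\sum_{n\ge0}(d_n-d_{n+1})M_n^2+d_\infty M_\infty^2,\qquad e_0=\sum_{n\ge0}(d_n-d_{n+1})M_n+d_\infty M_\infty.$$

The weights are nonnegative and the $M_n$ are integers, so $H\ge|e_0|$.

If $|N_{-1}|\le1$, the bracket in (13) is at least $-\alpha_0|e_0|$. If $|N_{-1}|\ge2$, then $N_{-1}N_0\ge\frac12N_{-1}^2$, and the bracket is at least $\frac12(\alpha_0N_{-1}+e_0)^2$. In both cases,

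$$T\ge\tfrac12\sum_{n\ge1}(e_{n-1}+e_n)^2\ge0.$$

If $T=0$, the sequence $(e_n)$ satisfies $e_{n-1}=-e_n$ and is eventually zero, so it vanishes. Then $N_n=0$ and $u_n=0$ for all $n\ge0$. ∎

**Proof of Proposition 3.** Put $u_n=(-1)^nb_n$. Then $|u_{n-1}-u_n|=|a_n|$ and $\sum b_{n-1}b_n=-\sum u_{n-1}u_n$. Split the indices $n$ into three ranges.

- On $n>-\min(R_1,R_2)$, the function $\sqrt{(n+R_1)(n+R_2)}$ is positive, increasing and concave. Lemma 4 applies after a shift of indices.
- On $n<-\max(R_1,R_2)$, Lemma 4 applies after a reflection.
- In the middle range, $a_n=0$ by (5), so $u_{n-1}u_n=u_n^2$.

Each range thus contributes a nonnegative amount to $\sum u_{n-1}u_n$. This proves the inequality.

In case of equality, Lemma 4 shows that $a_n$ can be nonzero only at the innermost index of each outer range. Since $a_0\ne0$, the first range starts at $0$, and $u_{-1}\neq0$. The middle range must then be empty, since it would otherwise contribute $u_{-1}^2>0$. So the other innermost index is $-1$, and $|a_{-1}|=|u_{-1}|=|a_0|$. By (5), $(R_1-1)(R_2-1)=R_1R_2$, that is, $R_1+R_2=1$. ∎

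**Proof of Theorem 2.** After rescaling, suppose that the variogram is (1). Divide (6) by $|1+e^{i\theta}|^2$ and integrate over $\theta$. The result is finite, so $\sum a_ne^{in\theta}$ vanishes at $\theta=\pi$ for $\mu$-almost every sequence. Hence $a_n=b_{n-1}+b_n$ with $(b_n)$ finitely supported, and

$$\int\Big|\sum_nb_ne^{in\theta}\Big|^2\mu(da)=3c\qquad\text{for almost every }\theta.$$

The first Fourier coefficient gives $\int\sum_nb_{n-1}b_n\,\mu(da)=0$.

By Proposition 3, almost every chain consists of two points, with radii $(R_1,R_2)$ and $(1-R_1,1-R_2)$, where $R_1+R_2=1$. So, almost surely, the principal radii add up to $1$ at almost every boundary point. In particular, $K\ge4$ almost everywhere, hence everywhere by continuity.

The support function $h$ of each oval is then smooth and satisfies $\Delta_{\mathbb S^2}h+2h=R_1+R_2=1$. Expansion in spherical harmonics shows that $h-\frac12$ is linear. Every boundary component is therefore a sphere of unit diameter.

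Such spheres cannot be nested. So either $Z$ or $1-Z$ agrees almost everywhere with the indicator $Y$ of a stationary union of disjoint balls. The mean boundary area per unit volume is $6c$, so $\mathbb EY(0)=6c\,|B|/\pi=c$. Consequently,

$$g(h)=c-\mathbb E\{Y(0)Y(h)\},$$

and (1) gives $\mathbb E\{Y(0)Y(h)\}=0$ for $|h|\ge1$. The second moment of the average of $Y$ over a large cube then tends to $0$. But this second moment is at least $c^2$, a contradiction. ∎

**Proof of Corollary 1.** By Theorem 2, $X^*$ is nonempty with positive probability. Let $X'$ be as in Proposition 1. By that proposition and Theorem 3, $X^*=(X')^*$ almost surely.

Let $A$ be the event that $X^*$ meets a given open ball. Conditional independence gives $P(A\mid\mathcal F_R)\,[1-P(A\mid\mathcal F_R)]=0$. So $A$ agrees almost surely with an event $A_R\in\mathcal F_R$. It then agrees almost surely with the tail event $\limsup A_R$, taken along the integers. Countably many events of this form generate the $\sigma$-field of $X^*$. ∎

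**Proof of Theorem 1.** After rescaling, suppose that the variogram is (1). Under a stationary law with a trivial tail, a tail event agrees almost surely with each of its translates. This property passes to mixtures.

By Corollary 1, the following therefore holds almost surely for every rational $r>0$: the set $X^*$ meets either all the open balls of radius $r$ with rational centers, or none of them. Thus $X^*$ is empty or dense. Being a closed surface, it is not dense. So $X^*$ is almost surely empty, which contradicts Corollary 1. ∎
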